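# Boundary controllability of the Korteweg–de Vries equation between constant states: The Neumann case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Korteweg–de Vries (KdV) equation on $(0,L)$ with $u_{xx}(0,t)=u_{xx}(L,t)=0$ and one control $u_x(L,t)$ of unrestricted size. For every $L>0$, the system is exactly controllable on an open subset of $L^2(0,L)$ containing all constants, critical or not, in any time $T\ge T_*L^3$, where $T_*$ is an absolute constant. Moreover, for any $T,R>0$, two states within distance $R$ of two sufficiently large constants of the same sign can be joined in time $T$. This distance is measured in $H^2$ for positive constants and in $L^2$ for negative ones. The proofs combine the return method with rapidly oscillating controls.

## 1. Introduction

The KdV equation, which goes back to Boussinesq and to Korteweg and de Vries, models long waves of small amplitude in shallow water. On a bounded interval, its control properties depend on the length. This was discovered by Rosier [14] for the system

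$$u_t+u_x+u_{xxx}+uu_x=0,\qquad u(0,t)=u(L,t)=0,\qquad u_x(L,t)=h(t).\tag{1.1}$$

Its linearization at zero is exactly controllable precisely when $L$ avoids

$$\mathcal N=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{j^2+jl+l^2}:\ j,l\in\mathbb N^*\Big\}.$$

The nonlinear problem with $L\in\mathcal N$ was studied through power series expansions in [9, 5, 6], and small-time obstructions were found in [10, 13]. Zhuo and Liu [16] recently showed that, for $L\in2\pi\mathbb N^*$, some arbitrarily small states cannot be steered to zero in any time by any control. This contradicts the statements of [9, 6] at those lengths.

### 1.1. Problem set

Our subject is the Neumann problem

$$\begin{cases}u_t+u_x+u_{xxx}+uu_x=0&\text{in }(0,L)\times(0,T),\\ u_{xx}(0,t)=u_{xx}(L,t)=0,\quad u_x(L,t)=h(t)&\text{in }(0,T).\end{cases}\tag{1.2}$$

Solutions belong to $\mathcal Z_T=C([0,T];L^2)\cap L^2(0,T;H^1)$. We call (1.2) *exactly controllable on $\mathcal O$ in time $T$* if, for all $u_0,u_T\in\mathcal O$, some $h\in L^2(0,T)$ gives a solution with $u(0)=u_0$ and $u(T)=u_T$.

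Every constant $c$ is a steady state. For $c>-1$ its critical lengths are

$$\mathcal R_c=(1+c)^{-1/2}\,(\mathcal N\cup\pi\mathbb N^*),$$

and for $c<-1$ we put $\mathcal R_c=\emptyset$.

**Theorem 1.1** (Caicedo, Capistrano-Filho, Zhang [3]). *Let $T>0$. The linearization of (1.2) at $c$ is exactly controllable in $L^2(0,L)$ if and only if $c\ne-1$ and $L\notin\mathcal R_c$. In that case, (1.2) is exactly controllable in time $T$ on an $L^2$-neighborhood of $c$.*

Capistrano-Filho and da Silva [4] state that this local conclusion also holds for $L\in\mathcal R_c$ and every $T>0$. Their argument treats the linear control operators at nearby noncritical constants as uniformly bounded. By a weak limit of controls, such a bound would make the critical linear system controllable, contrary to Theorem 1.1. We therefore do not use their result, although we keep their idea of passing through a noncritical constant.

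Both statements concern a small neighborhood of one constant. The nonlocal results known to us need more controls: three for the Neumann problem [3, Theorem 1.8], and four in Chapouly's small-time exact controllability theorem [7]. Two questions arise.

**Question $\mathcal A$.** Can one control join states near two arbitrary constants, across all critical values between them, in a time independent of the constants?

**Question $\mathcal B$.** Can large perturbations of critical constants be controlled in a prescribed short time?

### 1.2. Main results

Let $\mathcal B(c,R)$ be the closed ball with center $c$ and radius $R$, taken in $H^2(0,L)$ if $c>-1$ and in $L^2(0,L)$ if $c\le-1$. Our first result answers Question $\mathcal A$.

**Theorem 1.2.** *There is an absolute constant $T_*$ with the following property. For every $L>0$ there is an open set $\mathcal O\subset L^2(0,L)$ on which (1.2) is exactly controllable in every time $T\ge T_*L^3$, and such that:*

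1. *for some $\delta>0$, $\mathcal B(c,\delta)\subset\mathcal O$ for all $c\in\mathbb R$;*
2. *for every $R>0$, $\mathcal B(c,R)\subset\mathcal O$ whenever $|c|$ is large enough.*

The second answers Question $\mathcal B$ for large constants.

**Theorem 1.3.** *Let $L,T,R>0$. There exist $c_*>1$ and open sets $\mathcal O_+,\mathcal O_-\subset L^2(0,L)$ with*

$$\mathcal O_+\supset\bigcup_{c\ge c_*}\mathcal B(c,R),\qquad \mathcal O_-\supset\bigcup_{c\le-c_*}\mathcal B(c,R),$$

*such that (1.2) is exactly controllable in time $T$ on each of them.*

For fixed $L$, a bounded interval contains finitely many critical values of $c$. Hence Theorems 1.1–1.3 have the following local consequence.

**Corollary 1.4.** *Let $L,T>0$. For all but finitely many $c\in\mathbb R$, system (1.2) is exactly controllable in time $T$ on an $L^2$-neighborhood of $c$. If $T\ge T_*L^3$, this holds for every $c$, including $c=-1$.*

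We claim no smallness of the controls. When $T<T_*L^3$, we do not decide the statement of [4] at the finitely many remaining constants.

### 1.3. Heuristic and outline

The equation has solutions that are affine in $x$. They satisfy the Neumann conditions and cross the critical constants freely, and those with positive slope converge to $-1$. They are stable under a suitable feedback, because $u_{xx}$ satisfies the boundary conditions of (1.1).

To leave a critical constant, we show that fast oscillations of $h$ simulate a second control $u_{xx}(0,t)=u_{xx}(L,t)\ge0$. To make the time uniform, we repeatedly raise the slope with wave packets built by a WKB expansion.

The scheme follows Coron's return method [8], and travelling along steady states is in the spirit of Coron and Trélat [11]. Creating new controls by oscillation is familiar from Agrachev and Sarychev [1]. We also use Rosier's multipliers [14], the resolvent approach to observability [2, 12], and Russell's passage from stabilization to control [15].

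Section 2 collects the well-posedness theory. Section 3 constructs the trajectories and proves the theorems. Section 4 discusses open issues.

## 2. Overview of the well-posedness theory

The substitution $y(x,t)=L^2(1+u(Lx,L^3t))$ turns (1.2), with a rescaled control, into the case $m=0$ of

$$y_t+yy_x+y_{xxx}=0,\qquad y_{xx}(0,t)=y_{xx}(1,t)=m(t),\qquad y_x(1,t)=h(t).\tag{2.1}$$

A solution in $\mathcal Z_T$ with $h,m\in L^2(0,T)$ is a *trajectory* if $m=0$, and a *relaxed trajectory* if $m\ge0$. The constant $c$ becomes $\alpha=L^2(1+c)$. Theorem 1.1 applies unless $\alpha$ lies in the locally finite set

$$\mathcal C=\{0\}\cup\{j^2\pi^2:j\in\mathbb N^*\}\cup\{\tfrac{4\pi^2}3(j^2+jl+l^2):j,l\in\mathbb N^*\}.$$

From now on the interval is $(0,1)$. We write $\|\cdot\|$ for the $L^2$ norm, $\int$ for $\int_0^1dx$, and

$$[f]=f(1)-f(0),\qquad \xi=x-\tfrac12,\qquad (Jf)(x)=f(1-x).$$

The ball $\mathcal B(\alpha,R)$ is taken in $H^2$ if $\alpha>0$ and in $L^2$ otherwise.

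The equation $y_t+y_{xxx}=f$, with the boundary conditions of (2.1), means that

$$\frac d{dt}\int y\varphi+\int y_x\varphi''=\langle f,\varphi\rangle+h\varphi'(1)-m[\varphi]\quad\text{for }\varphi\in H^2,\ \varphi'(0)=0.\tag{2.2}$$

Thus $m$ acts as a source in $L^2(0,T;(H^1)')$. For $m=0$ and a smooth weight $\phi$, integration by parts gives

$$\frac d{dt}\int\phi y^2+3\int\phi_xy_x^2=\int(\phi_t+\phi_{xxx})y^2+[\phi y_x^2+2\phi_xyy_x-\phi_{xx}y^2]+2\langle f,\phi y\rangle.\tag{2.3}$$

**Proposition 2.1.** *Let $W$ be smooth, $\gamma\in L^\infty(0,T)$, $f\in L^2(0,T;(H^1)')$, $h,m\in L^2(0,T)$ and $y_0\in L^2$. The problem*

$$y_t+y_{xxx}+yy_x+(Wy)_x=f,\quad y_{xx}|_{x=0,1}=m,\quad (y_x+\gamma y)|_{x=1}=h,\quad y(0)=y_0$$

*has a unique local solution in $\mathcal Z_\tau$, with $y_x(0,\cdot)\in L^2(0,\tau)$. The time $\tau$ and a bound for the solution depend only on bounds for $\|W\|_\infty$ and the norms of the other data. The solution continues while $\|y\|$ stays bounded. The data $(y_0,h,m)$ for which it exists on $[0,T]$ form an open set, on which the solution map is continuous.*

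*Proof.* The operator $-\partial_x^3$ with $y''(0)=y''(1)=y'(1)=0$ is dissipative, and so is its adjoint. It therefore generates a contraction semigroup, which solves the linear problem for smooth compactly supported data.

Use (2.3) with $\phi=1+x$ and $\|y\|_\infty^2\le C\|y\|\|y\|_{H^1}$. This bounds $y$ in $\mathcal Z_T$ and $y_x(0,\cdot)$ in $L^2$ for sources in $L^1L^2+L^2(H^1)'$. Density gives existence and (2.3) for such data. Testing against the domain of the adjoint gives uniqueness, even in $L^\infty L^2\cap L^2H^1$.

The nonlinear statements follow by contraction from the estimates, valid for $\tau\le1$,

$$\|y\|_{L^2L^\infty}\le C\tau^{1/4}\|y\|_{\mathcal Z_\tau},\qquad \|yw_x\|_{L^1L^2}\le\|y\|_{L^2L^\infty}\|w\|_{\mathcal Z_\tau},$$

together with $\|(Wy)_x\|_{(H^1)'}\le C\|W\|_\infty\|y\|_\infty$. ∎

In particular, if $y$ is a trajectory on $[0,T]$, so is its *reflection* $Jy(T-t)$, with control $-y_x(0,T-t)$.

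We also need solutions in $\mathcal Y_T=C([0,T];H^2)\cap L^2(0,T;H^3)$. Rosier [14] proved that, for $z_0\in L^2$, $g\in L^2(0,T)$ and $G\in L^1L^2$, the problem

$$z_t+\alpha z_x+z_{xxx}=G,\qquad z|_{x=0,1}=0,\qquad z_x(1,t)=g(t),\qquad z(0)=z_0\tag{2.4}$$

has a unique solution in $\mathcal Z_T$, with $z_x(0,\cdot)\in L^2$, depending continuously on the data. He takes $\alpha=1$; other values follow by moving the difference into the source.

**Proposition 2.2.** *Let $Y(x,t)$ be smooth and $y_0\in H^2$. The equation $y_t+yy_x+y_{xxx}=0$ has a unique local solution $y\in\mathcal Y_\tau$ starting at $y_0$ such that $r=y-Y$ satisfies*

$$r_{xx}(0,t)=r_{xx}(1,t)=r_{xxx}(1,t)=0$$

*in the sense of (2.4). It continues while $\|y\|_{H^2}$ stays bounded and depends continuously on $(y_0,Y)$. If $Y_{xx}|_{x=0,1}=m$, it solves (2.1) with $h=y_x(1,\cdot)$.*

*Proof.* To solve $r_t+r_{xxx}=F\in L^1H^2$, solve (2.4) with $\alpha=0$, $G=F_{xx}$ and $z_0=r_0''$. Put $r=r_0+\int_0^t(F-z_x)\,dt'$. Then $r_{xx}=z$, so $r\in\mathcal Y_T$. Conclude by contraction, using $\|rw_x\|_{L^1H^2}\le C\sqrt\tau\|r\|_{\mathcal Y_\tau}\|w\|_{\mathcal Y_\tau}$. ∎

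The linear construction also allows a constant drift and a datum $r_{xxx}(1,\cdot)=g\in L^2$. The integrations by parts below are justified by density in this linear problem.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, $\int\chi=1$ and $\int\xi\chi=0$. To a state $y\in H^2$ we attach

$$a=\int y\chi,\qquad b=\int y_x\chi,\qquad z=y_{xx}.$$

Then

$$\|y_x-b\|_\infty\le\|z\|,\qquad \|y-a-b\xi\|_\infty\le\|z\|.\tag{2.5}$$

Testing the equation and its derivative against $\chi$ gives

$$\dot a=-ab+O(\mathcal E),\qquad \dot b=-b^2-a\int z\chi+O(\mathcal E),\qquad \mathcal E=(1+|b|+\|z\|)\|z\|.\tag{2.6}$$

If $Y=mx^2/2$ with $m$ constant, then $\zeta=z-m$ solves $\zeta_t+y\zeta_x+3y_x(\zeta+m)+\zeta_{xxx}=0$. Hence

$$\frac d{dt}\|\zeta\|^2+\zeta_x(0,t)^2=-5\int y_x\zeta^2-6m\int y_x\zeta.\tag{2.7}$$

## 3. Boundary controllability across the critical values

### 3.1. Auxiliary results

**Lemma 3.1.** *If $y$ is a relaxed trajectory on $[0,T]$, there are trajectories $y_n$ with $y_n(0)=y(0)$ and $y_n(T)\to y(T)$ in $L^2$.*

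*Proof.* By Proposition 2.1 we may assume $m=\rho^2/2$ with $\rho\in C_c^\infty(0,T)$. Let $\lambda_\pm=(\pm\sqrt3-i)/2$, so that $\lambda_\pm^3=-i$. For large $n$ put

$$\Phi_n(x)=e^{inx}+p_ne^{\lambda_-nx}+q_ne^{in}e^{\lambda_+n(x-1)},$$

with $p_n,q_n$ determined by $\Phi_n''(0)=\Phi_n''(1)=0$. Then $p_n\to e^{-i\pi/3}$ and $q_n\to e^{i\pi/3}$. So $|\Phi_n|^2$ tends to $1$ in $(0,1)$ and to $3$ at both endpoints.

The functions $W_n=\rho\operatorname{Re}(e^{in^3t}\Phi_n)$ are uniformly bounded. They and their endpoint traces tend weakly-$*$ to zero. Their squares tend weakly-$*$ to $m$ in the interior and to $3m$ at the endpoints. Define

$$f_n=-W_nW_{n,x}-\rho'\operatorname{Re}(e^{in^3t}\Phi_n).$$

Since $\int W_nW_{n,x}\varphi=\frac12[W_n^2\varphi]-\frac12\int W_n^2\varphi'$, the sequence $f_n$ is bounded in $L^2(H^1)'$, and

$$\langle f_n,\varphi\rangle\rightharpoonup-\tfrac12(3m-m)[\varphi]=-m[\varphi].$$

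The function $y_n=W_n+v_n$ is a trajectory starting at $y(0)$ if

$$v_{n,t}+v_{n,xxx}+v_nv_{n,x}+(W_nv_n)_x=f_n,$$

with $v_{n,xx}|_{x=0,1}=0$, $v_{n,x}(1,\cdot)=h$ and $v_n(0)=y(0)$. Proposition 2.1 gives an existence time $\tau$ valid for all $n$, all starting times, and all data of norm at most $1+\max_t\|y(t)\|$.

On $[0,\tau]$, $v_n$ is bounded in $\mathcal Z_\tau$ and $v_{n,t}$ is bounded in $L^2H^{-2}$. By the Aubin–Lions lemma, a subsequence converges in $L^2(0,\tau;C[0,1])$. Consequently

$$\int(W_nv_n)_x\varphi=[W_nv_n\varphi]-\int W_nv_n\varphi'\rightharpoonup0.$$

By (2.2), the limit solves (2.1) with data $y(0),h,m$, so it equals $y$. Along a further subsequence, $v_n(t)\to y(t)$ in $L^2$ for almost every $t$.

Restart from such a time in $(\tau/2,\tau)$. After finitely many steps we have convergence at a time beyond the support of $\rho$. Continuous dependence then gives convergence at $T$. ∎

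Let $\mathcal U_T(\alpha)$ be the $L^2$-interior of the set of states that some trajectory steers to $\alpha$ in time $T$. These sets increase with $T$ and have three properties.

- **(U1)** If $\alpha\notin\mathcal C$, then $\alpha\in\mathcal U_T(\alpha)$, by Theorem 1.1.
- **(U2)** A relaxed trajectory of duration $\tau$ that ends in $\mathcal U_T(\alpha)$ starts in $\mathcal U_{T+\tau}(\alpha)$, by Lemma 3.1 and continuous dependence.
- **(U3)** Exact controllability holds on $\mathcal U_T(\alpha)\cap J\mathcal U_T(\alpha)$ in every time at least $2T$. Indeed, go to $\alpha$, wait there, and follow a reflected trajectory.

The next lemma moves the state away from any constant $\alpha\ge\pi^2$.

**Lemma 3.2.** *There is $\eta\in(0,1)$ with the following property. Let $k\ge\pi$, $0<m\le\eta k$ and $\|y_0-k^2\|_{H^2}\le m/100$. Then some relaxed trajectory $y\in\mathcal Y_\tau$ starting at $y_0$, with $\tau\le(k^3m)^{-1/2}$, satisfies*

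$$\|z\|\le3m\ \text{ and }\ |b|\le\sqrt{km}\ \text{ on }[0,\tau],\qquad a(\tau)\ge k^2+\eta k.$$

*Proof.* Take $Y=mx^2/2$ in Proposition 2.2. Let $\vartheta$ be a small absolute constant, assume $m\le\vartheta^4k$, and set $\tau=\vartheta(k^3m)^{-1/2}$. Below, $C$ is independent of $\vartheta,k,m$.

Initially $\|\zeta\|\le1.01m$ and $|b|,|a-k^2|\le m$. Suppose that

$$\|\zeta\|\le1.02m,\qquad |b|\le\sqrt{km},\qquad |a-k^2|\le k$$

up to a time $t\le\tau$. Then $\mathcal E\le Ckm$ and $|\dot b|\le Ck^2m$. Since $k^2m\tau=\vartheta\sqrt{km}$, formulas (2.5)–(2.7) give in turn

$$\|y_x\|_\infty\le C\vartheta\sqrt{km},\qquad \int_0^t\|y_x\|_\infty\,dt'\le C\vartheta^2/k,$$

$$\|\zeta\|\le(1.01+C\vartheta^2)m,\qquad \|y-k^2\|_\infty\le C\vartheta^2k.$$

For small $\vartheta$ these improve the assumed bounds, so they hold on $[0,\tau]$.

Let $G(x)=1-\cos k(1-x)$, and solve $\omega''+k^2\omega=k^2G$ with $\omega(0)=\omega'(0)=0$. Then $|\omega|\le2k$ and

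$$\int_0^x\omega=\int_0^x(1-\cos k(x-x'))G(x')\,dx'\in[0,4].$$

In particular, for $k\ge\pi$,

$$\int\omega=\|G\|^2=\frac32-\frac{2\sin k}k+\frac{\sin2k}{4k}\ge\frac32-\frac9{8\pi}>1.06^2.$$

Here we used $\sin k\le0$ on $[\pi,2\pi]$. Put $B=\int y_x\omega$. Integration by parts gives $B=\|G\|^2b+O(m)$. As $\omega(0)=0$ and $\zeta_x(1,t)=0$,

$$\begin{aligned}\dot B&=-\int y_x^2\omega-\int(y-k^2)z\omega-k^2m\|G\|^2-k^2\int\zeta G\\&\le k^2m\big(C\vartheta^2-\|G\|^2+1.02\|G\|\big)\le-k^2m/30.\end{aligned}$$

Thus $b\le-k^2mt/120+Cm$. Since $k^2/2\le a\le2k^2$, (2.6) yields $\dot a\ge k^4mt/240-Ck^2m$. Hence

$$a(\tau)-k^2\ge\vartheta^2k/480-C\vartheta^3k\ge\vartheta^4k$$

for small $\vartheta$. Take $\eta=\vartheta^4$. ∎

We fix $\sigma=\eta/10$ for the rest of the paper.

### 3.2. Construction of the trajectories

The first three propositions concern large positive constants. We will use twice the following observation. If $V$ is real and $A_s-2A_x+iVA=0$, then $|A|$ is constant on each ray $x\mapsto(x,s-x/2)$, and

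$$A(1,s-\tfrac12)e^{ik}=A(0,s)e^{i\Theta(s)},\qquad \Theta(s)=k+\frac12\int_0^1V(x,s-\tfrac x2)\,dx.\tag{3.1}$$

We begin by changing the slope in a very short time.

**Proposition 3.3.** *There are absolute constants $\beta\in(0,1)$, $C_1$ and $k_*$ with the following property. Let $k\ge k_*$, $|\sin k|\ge\sigma$ and $\|r_0\|_{H^2}\le k$. Let $\ell_0,\ell_1$ be affine functions of $\xi$ with coefficients of modulus at most $\beta k$. Then a trajectory of duration at most $C_1k^{-2}$ joins $k^2+\ell_0+r_0$ to $k^2+\ell_1+r_1$, where*

$$\|r_1\|_{H^2}\le C_1(\|r_0\|_{H^2}+k^{-25}),$$

*and $r_1\in H^2$ depends continuously on $\ell_1$.*

*Proof.* **Step 1: profile equations.** Put $\varepsilon=1/k$, $S=57$, $s=k^2t-S\in[-S,S]$ and $y=k^2+kv$. The equation becomes

$$v_s+v_x+\varepsilon vv_x+\varepsilon^2v_{xxx}=0.\tag{3.2}$$

We seek $v=V(x,s)+\varepsilon^2W(x,s,kx)$, where $W(x,s,\theta)$ is $2\pi$-periodic in $\theta$ with mean $\langle W\rangle=0$. It suffices that

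$$V_s+V_x=-\varepsilon VV_x-\varepsilon^2V_{xxx}-\varepsilon^5\langle WW_x\rangle,\tag{3.3}$$

$$\begin{aligned}W_\theta+W_{\theta\theta\theta}&+\varepsilon(W_s+W_x+3W_{x\theta\theta}+VW_\theta)+\varepsilon^2(3W_{xx\theta}+(VW)_x)\\&+\varepsilon^3(W_{xxx}+WW_\theta)+\varepsilon^4(WW_x-\langle WW_x\rangle)=0.\end{aligned}\tag{3.4}$$

The conditions $v_{xx}|_{x=0,1}=0$ read

$$V_{xx}+W_{\theta\theta}+2\varepsilon W_{x\theta}+\varepsilon^2W_{xx}=0\quad\text{at }(x,\theta)=(0,0),\ (1,k).\tag{3.5}$$

Expand $V=\sum_{j=0}^{27}\varepsilon^jV_j$ and $W=\sum_{j=0}^{27}\varepsilon^jW_j$. Write $W_j=\operatorname{Re}(A_je^{i\theta})+W_j^*$, where $W_j^*$ is a trigonometric polynomial with harmonics $|n|\ge2$. We construct the profiles so that

$$V_{j,xx}=0\quad\text{and}\quad W_j=0\qquad\text{for }|s|\ge2j+2.\tag{3.6}$$

At stage $j$, Step 2 gives $V_j$ and Step 3 then gives $W_j$.

**Step 2: the mean profiles.** Let $f_\pm$ be affine, with $f_-(-S-x)=\ell_0/k$ and $f_+(S-x)=\ell_1/k$. Using a fixed cutoff, form a convex combination $f$ equal to $f_-$ on $(-\infty,-1]$ and to $f_+$ on $[0,\infty)$. Set $V_0=f(s-x)$.

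With $\beta=\sigma/(2S+3)$ we have $|V_0|\le\sigma$ for $|s|\le S+1$. The phase (3.1) associated with $V_0$ therefore satisfies $|\sin\Theta|\ge\sigma/2$.

For $j\ge1$, order $\varepsilon^j$ of (3.3) is $(\partial_s+\partial_x)V_j=F_j$, where $F_j$ involves only earlier profiles. By (3.6), $F_j$ is affine in $x$ for $|s|\ge2j$. On each region $\pm s\ge2j$, two ordinary differential equations give a solution $V^\pm$ that is affine in $x$ and vanishes at $s=\pm S$. It differs from the particular solution

$$\widetilde V=\int_0^xF_j(x',s-x+x')\,dx'$$

by a function of $s-x$. Join these two functions with fixed cutoffs and add the result to $\widetilde V$. We obtain a solution $V_j$ equal to $V^\pm$ for $\pm s\ge2j+1$.

**Step 3: the oscillating profiles.** The operator $\partial_\theta+\partial_\theta^3$ is invertible on harmonics $|n|\ge2$. Thus order $\varepsilon^j$ of (3.4) determines $W_j^*$ from earlier profiles. The first harmonic at order $\varepsilon^{j+1}$ is

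$$A_{j,s}-2A_{j,x}+iV_0A_j=G_j,$$

where $G_j$ involves $V_0,\dots,V_j$ and $W_0,\dots,W_{j-1}$. Each term of $G_j$ and $W_j^*$ contains an earlier oscillating profile, so both vanish for $|s|\ge2j$.

Order $\varepsilon^j$ of (3.5) prescribes $\operatorname{Re}A_j(0,s)$ and $\operatorname{Re}(A_j(1,s)e^{ik})$, with data vanishing for $|s|\ge2j+1$. On each ray, (3.1) and Duhamel's formula turn these into two real linear equations for $A_j(0,s)$. Their determinant is $\pm\sin\Theta(s)$. Hence $A_j$ is uniquely determined, and (3.6) follows.

All profiles are smooth and continuous in $\ell_1$. Each derivative is bounded on $|s|\le S$, uniformly in $k,\ell_0,\ell_1$.

**Step 4: the remainder.** The boundary defect in (3.5) is $O(\varepsilon^{28})$, as are its $s$-derivatives, and it vanishes near $s=\pm S$. Remove it by subtracting a cubic polynomial in $x$ with the same properties. The resulting function $v^a$ equals $\ell_0/k$ at $s=-S$ and $\ell_1/k$ at $s=S$. It solves (3.2) up to $O(\varepsilon^{26})$ in $H^2$, and

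$$v^a_{xx}|_{x=0,1}=0,\qquad \|v^a\|_{W^{2,\infty}}+\varepsilon\|v^a_{xxx}\|_\infty\le C.$$

Apply Proposition 2.2 with $Y=k^2+kv^a$. The remainder solves

$$r_s+r_x+\varepsilon(v^ar)_x+\varepsilon^2rr_x+\varepsilon^2r_{xxx}=O(\varepsilon^{25})\quad\text{in }H^2.$$

The quantity $E=\|r_{xx}\|^2+(\int r\chi)^2+(\int r_x\chi)^2$ is equivalent to $\|r\|_{H^2}^2$. Computing as in (2.6) and (2.7), we find

$$E_s\le C(E+\varepsilon^2E^{3/2}+\varepsilon^{50}).$$

While $E\le k^4$, Gronwall's lemma gives $E\le C(E(-S)+\varepsilon^{50})\le Ck^2$. For large $k$ the bound therefore holds up to $s=S$. ∎

Once the slope is of order $k$, the solution follows an affine one, even if its curvature is not small.

**Proposition 3.4.** *Let $R>0$, $\Lambda>1$ and $p(t)=1+\beta kt$. Consider the solution of Proposition 2.2 with $Y=0$ and $y_0=k^2+\beta k\xi+r_0$, where $\|r_0\|_{H^2}\le R$. For large $k$ it exists while $p\le\Lambda$. As $k\to\infty$, uniformly in these times and data,*

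$$a=(1+o(1))\frac{k^2}p,\qquad b=(1+o(1))\frac{\beta k}p,\qquad \|z\|\le(1+o(1))p^{-5/2}\|r_0\|_{H^2}.$$

*Proof.* Constants may depend on $R$ and $\Lambda$. Work on an initial interval where $p\le\Lambda$, $\|z\|\le2R$, and both $ap/k^2$ and $bp/(\beta k)$ lie in $[\frac12,2]$. There $y_x>0$ for large $k$, so (2.7) gives

$$\|z(t)\|^2+\int_0^tz_x(0,t')^2\,dt'\le R^2.\tag{3.7}$$

By (2.6),

$$\frac d{dt}\frac ba=-\int z\chi+O(k^{-1}),\qquad \frac d{dt}\frac1a=\frac ba+O(k^{-3}).$$

Since $t\le C/k$, the formulas for $a$ and $b$ follow once we show

$$\int_0^t\!\int z\chi=o(1/k).\tag{3.8}$$

They improve the assumed bounds, and (2.7) with $y_x\ge b-R$ then gives the estimate for $z$.

To prove (3.8), fix $S\ge1$ and a subinterval $I=[t_0,t_0+S/k^2]$. Below, $C$ is independent of $S$. Put

$$\kappa=\sqrt{a(t_0)},\qquad \gamma=b(t_0)/\kappa,\qquad s=\kappa^2(t-t_0).$$

By (2.5) and (2.6), on $I$ we have $y_x=O(k)$ and

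$$y=\kappa^2+\kappa V+O_S(1),\qquad V=\gamma(\xi-s).$$

The phase (3.1), with $\kappa$ in place of $k$, is $\Theta(s)=\kappa+\gamma/8-\gamma s/2$. Thus $\Theta(s-\frac32)=\Theta(s)+d$, where $d=3\gamma/4$ stays in a compact subset of $(0,\pi)$.

Define

$$q(s)=-1-\frac{\sin\Theta(s)}{\sin d},\qquad P(x,s)=q(s-x)+\int_0^x\chi.$$

Let $Q$ solve $Q_s-2Q_x+iVQ=0$ with

$$Q(0,s)=-q(s)+i\,\frac{\cos\Theta(s)-\cos d}{\sin d}.$$

The function $\psi=P+\operatorname{Re}(Qe^{i\kappa x})$ vanishes at $x=0$. It also vanishes at $x=1$, by (3.1) and the identity

$$\operatorname{Re}\big(Q(0,s)e^{i\Theta(s)}\big)=\frac{\sin(\Theta(s)+d)}{\sin d}=-1-q(s-\tfrac32).$$

Moreover $|\psi|\le C$ and $|\psi_x|\le Ck+O_S(1)$. The transport equations for $P$ and $Q$ give

$$\psi_t+y\psi_x-2y_x\psi+\psi_{xxx}=\kappa^2\chi+O_S(k).$$

Testing the equation for $z$ against $\psi$, we get

$$\frac d{dt}\int z\psi=\kappa^2\int z\chi-z_x(0,t)\psi_x(0,t)+O_S(k).$$

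By (3.7) and the Cauchy–Schwarz inequality,

$$k^2\Big|\int_I\!\int z\chi\Big|\le C\sqrt S+O_S(1/k).$$

Split $[0,t]$ into at most $Ck/S$ such intervals and one shorter interval, on which we use $\|z\|\le R$. Then $k|\int_0^t\int z\chi|\le C/\sqrt S+O_S(1/k)$. Letting $k\to\infty$ and then $S\to\infty$ proves (3.8). ∎

Near well-chosen constants, the curvature can be removed exactly on a ball of polynomial size.

**Proposition 3.5.** *Let $T\in(0,1]$. There are arbitrarily large $K$, with $|\sin K|\ge\frac12$ and $K^2\notin\mathcal C$, for which the following holds. If $\|w_0\|_{H^2}\le K^{-14}$, a trajectory of duration $T$ joins $K^2+w_0$ to an affine state $K^2+\Phi(w_0)$. The map $\Phi$ is $K^7$-Lipschitz in $H^2$. If $w_0$ is affine, the trajectory is affine in $x$.*

*Proof.* **Step 1: choice of $K$.** Let $d$ be a large integer, to be fixed in terms of $T$. A prime congruent to $2$ modulo $3$ divides any nonzero number $j^2+jl+l^2$, with $j,l\in\mathbb Z$, to an even power. Choose distinct such primes $p_i$ for $|i|\le d$.

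By the Chinese remainder theorem, the conditions $n+i\equiv p_i\pmod{p_i^2}$ define an arithmetic progression. Its members are at distance more than $d$ from all numbers $j^2+jl+l^2$. Put $K=2\pi\sqrt{n/3}$. Consecutive values of $K$ differ by $o(1)$, so infinitely many satisfy $|\sin K|\ge\frac12$ and $K\ge d$. For these, $K^2\notin\mathcal C$.

**Step 2: a resolvent estimate.** Let $\lambda\in\mathbb R$, and let $\psi\in H^3$ be complex valued with $\psi(0)=\psi(1)=\psi'(0)=0$. Put $f=\psi'''+K^2\psi'+i\lambda\psi$. We claim that, with $C$ absolute,

$$\|\psi\|\le Cd^{-1}\|f\|+CK|\psi'(1)|.\tag{3.9}$$

Let $\mu_1,\mu_2,\mu_3$ be the roots of $\mu^3-K^2\mu=\lambda$, with $\mu_3$ real. Set

$$\rho=\max_{j,l}|\mu_j-\mu_l|,\qquad \nu=\max_j\frac{|e^{i\mu_j}-e^{i\mu_3}|}{\max(1,|e^{i\mu_j}|)}\le2.$$

Since $\sum\mu_j=0$ and $\sum_{j<l}(\mu_j-\mu_l)^2=6K^2$, we have $|\mu_j|\le\rho$ and $\rho\ge K$.

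If $\nu<\frac14$, then $\mu_j-\mu_3=2\pi n_j+O(\nu)$ with $n_j\in\mathbb Z$. The roots then have bounded imaginary parts, so $\rho\le CK$ and

$$3K^2=4\pi^2(n_1^2-n_1n_2+n_2^2)+O(\nu K).$$

Step 1 gives $\nu\ge d/(CK)$. This bound also holds if $\nu\ge\frac14$.

The functions $g_j=\prod_{l\ne j}(\partial_x-i\mu_l)\psi$ satisfy

$$g_j'-i\mu_jg_j=f,\qquad g_j(0)=\psi''(0),\qquad g_j(1)=\psi''(1)+i\mu_j\psi'(1).$$

With $D=\|f\|+\rho|\psi'(1)|$, it follows that

$$|\psi''(1)-e^{i\mu_j}\psi''(0)|\le\max(1,|e^{i\mu_j}|)D.$$

Comparison with $j=3$ yields $|\psi''(0)|+|\psi''(1)|\le CD/\nu$.

For any $\mu\in\mathbb C$, integration from the appropriate endpoint gives

$$\|g\|_\infty\le|g(0)|+|g(1)|+\|g'-i\mu g\|.$$

Hence $\|g_j\|\le CD/\nu$. For distinct $j,l,j'$ we have $g_j-g_l=i(\mu_j-\mu_l)(\psi'-i\mu_{j'}\psi)$. Choosing $|\mu_j-\mu_l|=\rho$ and applying the same inequality to $\psi$, we obtain $\|\psi\|\le CD/(\nu\rho)$. This proves (3.9).

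**Step 3: observability.** Let $\psi$ be a classical solution of $\psi_t+K^2\psi_x+\psi_{xxx}=0$ with $\psi|_{x=0,1}=0$ and $\psi_x(0,t)=0$. Put $N=\int_0^T\psi_x(1,t)^2dt$. The energy identity gives

$$\|\psi(T)\|^2-N\le\|\psi(t)\|^2\le\|\psi(T)\|^2.$$

Apply (3.9) to the time Fourier transform of $\mathbf 1_{[0,T]}\sin(\pi t/T)\psi$. By Plancherel's theorem,

$$\frac T2\big(\|\psi(T)\|^2-N\big)\le\frac C{d^2T}\|\psi(T)\|^2+CK^2N.$$

Fix $d$ so large that $\|\psi(T)\|^2\le C_TK^2N$. By duality, (2.4) with $\alpha=K^2$ has a linear exact control operator of norm at most $C_TK$.

**Step 4: fixed point.** Consider

$$w_t+K^2w_x+w_{xxx}=F,\qquad w_{xx}|_{x=0,1}=0,\qquad w_{xxx}(1,\cdot)=g,\qquad w(0)=w_0.$$

Put $z=w_{xx}$ and $D=\|w_0\|_{H^2}+\|F\|_{L^1H^2}$. Step 3 provides $g$, linear in $(w_0'',F_{xx})$, such that $z(T)=0$ and $\|g\|_{L^2}+\max_t\|z\|\le C_TKD$.

The multiplier $xz$ gives $\|z\|_{L^2H^1}\le C_TK^2D$. Testing against $\chi$ gives first $|\int w_x\chi|\le C_TK^3D$ and then $|\int w\chi|\le C_TK^5D$. So $\|w\|_{\mathcal Y_T}\le K^6D$ for large $K$.

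Take $F=-\widetilde w\widetilde w_x$. If $\|w_0\|_{H^2}\le K^{-14}$, the map $\widetilde w\mapsto w$ is a $\frac12$-contraction on the ball of radius $K^{-7}$ in $\mathcal Y_T$. Its fixed point is $2K^6$-Lipschitz in $w_0$, and we set $\Phi(w_0)=w(T)$. If $w_0$ is affine, the map preserves the closed set of functions affine in $x$, which proves the last assertion. ∎

Large negative constants require only a weighted energy estimate.

**Proposition 3.6.** *Let $T\in(0,1]$ and $R>0$. For all large $K$, we have $\mathcal B(\alpha,R)\subset\mathcal U_{3T}(-K^2)$ whenever $\alpha\le-K^2$.*

*Proof.* Let $k(0)=\sqrt{-\alpha}$ and $\dot k=-k^{5/4}$ until $k=K$, and then keep $k=K$. The first stage lasts at most $4K^{-1/4}\le T$. The function $w=y+k^2$ solves

$$w_t-k^2w_x+ww_x+w_{xxx}=2k\dot k.$$

Take $\phi=1+x+10e^{\sqrt3k(x-1)/2}$ and the feedback $\phi w_x+\phi_xw=0$ at $x=1$. For $E=\int\phi w^2$, identity (2.3) becomes

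$$\begin{aligned}\dot E+3\int\phi_xw_x^2+\int(k^2\phi_x-\phi_{xxx}-\phi_t)w^2={}&\big[\phi(w_x+\phi_xw/\phi)^2+\Gamma w^2\big]\\&+2\int\phi w(2k\dot k-ww_x),\end{aligned}$$

where $\Gamma=k^2\phi-\phi_{xx}-\phi_x^2/\phi$.

We have $\Gamma(1)\le(12-7.5-6.25)k^2<0$, and $\Gamma(0)>0$ for large $k$. So the bracket is nonpositive. Also

$$1\le\phi\le12,\qquad \phi_x\ge1,\qquad k^2\phi_x-\phi_{xxx}\ge k^2,\qquad |\phi_t|\le10k^{1/4}.$$

The cubic term is at most $C\|w\|^{3/2}\|w\|_{H^1}^{3/2}\le\|w\|_{H^1}^2+C\|w\|^6$. Therefore

$$\dot E+\|w_x\|^2+k^2E/24\le CE^3+C\dot k^2.$$

For large $K$, this preserves the bound $E\le k^{3/4}$, which holds initially if $\|w(0)\|\le R+1$. At time $2T$ we obtain $E\le K^{3/4}e^{-K^2T/48}$.

It remains to reach $w=0$ in time $T$ from a ball whose radius is independent of $K$. For $w_t-K^2w_x+w_{xxx}=F$ with the same feedback, the computation above gives

$$\|w\|_{\mathcal Z_T}\le C(\|w(0)\|+\|F\|_{L^1L^2})$$

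uniformly in $K$. For $F=0$, the time-$T$ map $G$ has norm at most $\frac12$ when $K$ is large.

Add the homogeneous solution starting at $p$ to the reflection of the one starting at $q$. The sum is a controlled linear solution with initial and final states $(p+JGq,\ Gp+Jq)$. This map of $(p,q)$ has an inverse of norm at most $2$. Thus there is a linear map $(w_0,F)\mapsto w\in\mathcal Z_T$, bounded uniformly in $K$, that gives a controlled solution with $w(0)=w_0$ and $w(T)=0$. A contraction with $F=-ww_x$ provides the required ball. ∎

The last construction leaves the constant $0$, which corresponds to $c=-1$.

**Proposition 3.7.** *There is $\alpha_0\in(0,1)$ such that relaxed trajectories starting at $0$ reach every $L^2$-neighborhood of $\alpha_0$.*

*Proof.* Let $p=\frac12\xi^2-\xi-\frac1{24}$, which has mean zero. Use the controls $m=\varepsilon$ and $h=\varepsilon p'(1)$, with $\varepsilon>0$ small. Write $y=\mu(t)+\varepsilon p+r$ with $\int r=0$. Then $r$ satisfies homogeneous boundary conditions and

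$$r_t+r_{xxx}=-yy_x+\int yy_x,\qquad r|_{t=0}=-\varepsilon p.$$

Put $M=\mu+\varepsilon/12$, $D=\|r_x\|$ and $E=\int(1+x)r^2$. Note that $\|r\|_\infty\le D$. While $\varepsilon/24\le M\le\alpha_0$ and $E\le\alpha_0^2$, identity (2.3) gives

$$\dot E+2D^2\le4\|r\|\|yy_x\|\le C(\varepsilon MD+\alpha_0D^2).$$

For small $\alpha_0$, this yields $\dot E+D^2\le C\varepsilon^2\alpha_0^2$. Since $E\le2D^2$, we get $E\le C\varepsilon^2$.

On the other hand,

$$\dot M=-\tfrac12[y^2]=(\varepsilon-[r])\Big(M+\frac{r(0,t)+r(1,t)}2\Big).$$

Hence, for an absolute constant $C_2$,

$$\frac{\dot M}M\ge\varepsilon-25D-\frac{24D^2}\varepsilon\ge\frac\varepsilon2-\frac{C_2D^2}\varepsilon.$$

After decreasing $\alpha_0$, we obtain $\frac d{dt}(\log M-C_2E/\varepsilon)\ge\varepsilon/4$. Thus

$$M(t)\ge\tfrac{\varepsilon}{12}\,e^{-C\varepsilon}e^{\varepsilon t/4}.$$

For small $\varepsilon$, the assumed bounds therefore persist until $M=\alpha_0$, which happens in finite time. At that time $\|y-\alpha_0\|\le C\varepsilon$. ∎

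### 3.3. Controllability between constant states

**Proof of Theorem 1.3.** Let $T\in(0,1]$ and $R\ge1$. We show that there are $K$ and $\alpha_*$ such that

$$\mathcal B(\alpha,R)\subset\mathcal U_{3T}(\pm K^2)\qquad\text{whenever }\pm\alpha\ge\alpha_*.\tag{3.10}$$

The balls are invariant under $J$, and $T,R$ are arbitrary. So (3.10), (U3) and scaling imply the theorem. The negative case is Proposition 3.6, and we turn to the positive case.

Say that a state has *type $(k,\varrho)$* if

$$|\sin k|\ge\sigma,\qquad a=k^2,\qquad |b|\le\beta k,\qquad \|z\|\le\varrho.$$

By (2.5), it equals $k^2+b\xi+r_0$ with $\|r_0\|_{H^2}\le2\varrho$. Fix $\lambda\ge2$ with $\lambda^5\ge8C_1$. Take $K$ from Proposition 3.5, large in terms of $T$ and $R$.

**Step 1: one descent.** Consider a state of type $(k,\varrho)$ with $k\ge K$ and $\varrho\le300R$. Let $k'$ satisfy $|\sin k'|\ge\sigma$ and $\lambda\le k/k'\le\lambda^3$. Proposition 3.3 leads to $k^2+\beta k\xi+r_1$, with

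$$\|r_1\|_{H^2}\le2C_1(\varrho+k^{-25}).$$

Apply Proposition 3.4 with $\Lambda=2\lambda^6$, and stop when $a=k'^2$. At that time $p=(1+o(1))(k/k')^2$. So $|b|\le\beta k'$ and $\|z\|\le2\lambda^{-5}\|r_1\|_{H^2}$. In time at most $C/k$, with $C$ absolute, we have reached type

$$\big(k',\ \tfrac12(\varrho+k^{-25})\big).$$

**Step 2: reaching the level $K^2$.** Let $y_0\in\mathcal B(\alpha,R)$ with $\alpha$ large, and apply Lemma 3.2 with $m=100R$. The quantity $\sqrt a$ sweeps an interval of length at least $\eta/3$, while $b=O(\alpha^{1/4})$. Hence the relaxed trajectory meets a state of type $(k,300R)$, with $k\ge\sqrt\alpha-1$. The time used tends to zero as $\alpha\to\infty$.

Put $k_0=K$, and choose $k_{j+1}\in[\lambda k_j,\lambda k_j+\pi]$ with $|\sin k_{j+1}|=1$. Let $n$ satisfy $\lambda k_n\le k<\lambda k_{n+1}$. Apply Step 1 along $k,k_n,\dots,k_0$. In total time at most $C/K$ we reach type $(K,\varrho)$, where

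$$\varrho\le2^{-n}\,300R+K^{-25}.$$

Since $n\to\infty$ as $\alpha\to\infty$, we have $\varrho\le2K^{-25}$ for large $\alpha$.

**Step 3: exact arrival.** The solutions affine in $x$ are

$$y(x,t)=\frac{a_0+b_0\xi}{1+b_0t}.\tag{3.11}$$

Let $\mathcal D$ be the two-dimensional ball of affine functions $q$ with $\|q\|_{H^2}\le K^{-17}$. For $q\in\mathcal D$, let $K^2+\ell(q)$ be the affine state that (3.11) carries to $K^2+q$ in time $T$. Then $\ell$ is continuous and $\|\ell(q)\|_{H^2}\le CK^{-15}$.

Proposition 3.3 joins the state from Step 2 to $K^2+\ell(q)+r_1(q)$. Here $r_1$ is continuous and $\|r_1(q)\|_{H^2}\le K^{-24}$. Since $\Phi(\ell(q))=q$, Proposition 3.5 shows that

$$q\longmapsto q-\Phi\big(\ell(q)+r_1(q)\big)$$

maps $\mathcal D$ continuously into itself. Brouwer's theorem gives a fixed point, and the corresponding trajectory ends exactly at $K^2$.

For large $K$, and then large $\alpha$, the whole relaxed trajectory lasts at most $2T$. Properties (U1) and (U2) give (3.10). ∎

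**Proof of Theorem 1.2.** Let $\mathcal U=\bigcup_{T>0}\mathcal U_T(\alpha_0)$. This set is open. By (U2), it contains the starting point of every relaxed trajectory that enters it. We first show that it contains all constants.

Since $\alpha_0\notin\mathcal C$, we have $\alpha_0\in\mathcal U$, and Proposition 3.7 gives $0\in\mathcal U$. The solutions (3.11) with $b_0>0$ tend to zero, so every affine function of positive slope lies in $\mathcal U$. By Theorem 1.1, any constant outside $\mathcal C$ can be steered to such a function, and so it belongs to $\mathcal U$.

Now let $k^2\in\mathcal C$ with $k\ge\pi$, and choose $\alpha_1\in(k^2,k^2+\eta k)\setminus\mathcal C$. Start the relaxed trajectory of Lemma 3.2 at $k^2$, and stop it when $a=\alpha_1$. By (2.5), its distance from $\alpha_1$ is then $O(\sqrt m)$. For small $m$ it has entered $\mathcal U$, so $k^2\in\mathcal U$.

Next we make the time uniform. By (3.10) with $T=R=1$, every state in $\mathcal B(\alpha,1)$ with $|\alpha|\ge\alpha_*$ reaches one of two fixed constants in time $3$. The constants in $[-\alpha_*,\alpha_*]$ form a compact subset of $\mathcal U$. Since the sets $\mathcal U_T(\alpha_0)$ are open and increasing, there are absolute constants $T_1,\delta_1>0$ such that

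$$\mathcal B(\alpha,\delta_1)\subset\mathcal U_{T_1}(\alpha_0)\qquad\text{for every }\alpha\in\mathbb R.$$

For arbitrary $R$ and large $|\alpha|$, (3.10) steers $\mathcal B(\alpha,R)$ to some constant in time $3$. Hence this ball lies in $\mathcal U_{T_1+3}(\alpha_0)$.

By (U3), the set

$$\mathcal O=\mathcal U_{T_1+3}(\alpha_0)\cap J\mathcal U_{T_1+3}(\alpha_0)$$

has the required properties, with $T_*=2T_1+6$. Returning to $(0,L)$ multiplies times by $L^3$ and changes norms by factors depending only on $L$. ∎

## 4. Conclusion and open issues

With one control, all constant states of (1.2) lie in a single open set of mutually reachable states, and one time suffices for the whole set.

### 4.1. Control cost and small-time behavior

The constant $T_*$ comes from a compactness argument, and Lemma 3.1 uses controls of large $L^2$ norm. We have no explicit bound for either. For $T<T_*L^3$, local controllability with unrestricted controls at the constants excluded from Corollary 1.4 is left open here.

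### 4.2. Neumann versus Dirichlet conditions

For (1.1) with $L\in2\pi\mathbb N^*$, a spectral invariant prevents local controllability in every time, whatever the size of the control [16]. Theorem 1.2 shows that (1.2) has no such obstruction near any constant. We do not know whether $\mathcal O$ can be taken to be all of $L^2(0,L)$. One difficulty is that the $L^2$ energy identity for (1.2) contains cubic boundary terms with no sign.
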